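\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Stochastic Gradient Langevin Dynamics with Queued Momenta Is Ergodic under Every Finite-Memory Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimizers for deep networks steer each step by the recent history of the gradients, and one would like a posterior sampler to have the same freedom. Kim, Song and Liang added momentum and Adam terms to the drift of stochastic gradient Langevin dynamics (SGLD) and stated that sample averages still converge to posterior means. That statement fails even for a Gaussian target. We give an algorithm of the same general form that is consistent under every measurable adaptation rule with finite memory. The rule chooses a matrix of smoothing factors inside an arbitrary fixed ball. It need not be continuous, stabilize or diminish. For non-convex dissipative energies and gradient noise of finite variance, the mean square error after $L$ steps at learning rate $\epsilon$ is $O(1/(L\epsilon)+\epsilon)$ for all bounded measurable test functions, with a constant independent of the rule and of the length of its memory. For smooth rules and models the error is $O(1/(L\epsilon)+\epsilon^2)$, and the momentum and Adam rules have smaller asymptotic variance than SGLD. The main proof rests on an exact stationarity theorem and a Hoeffding inequality for a general class of adaptive MCMC algorithms.
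\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \citep{WellingTeh2011} makes Bayesian computation feasible for large data sets, but it moves slowly on badly scaled energy landscapes. In optimization the usual remedy is to learn from past gradients, as momentum and Adam \citep{KingmaBa2015} do. \citet{KSL2020} brought this idea to sampling by adding a history-dependent term to the drift of SGLD. They stated ergodicity theorems for a momentum version (MSGLD) and an Adam version (ASGLD), and suggested that other optimizers could be used in the same way. \citet{RN2024} later argued, from a formal small-step limit and from simulations, that ASGLD targets the wrong distribution.

The difficulty is familiar in adaptive Markov chain Monte Carlo (MCMC). Tuning a chain on a sliding window of its own output generally biases it \citep{Haario1999}, so convergence theorems usually require the adaptation to diminish \citep{RR2007} or to become increasingly rare \citep{Hofstadler2024}. Several constructions avoid this requirement by limiting what is adapted or what the rule may see. The friction of kinetic Langevin dynamics may be a function of the current position; see \citet{LW2026} and the references there. A scalar step size may depend on the history if the samples are reweighted \citep{LLW2025}. \citet{Rajpal2025} prove a first-order bias bound for the SGLD version of that method, assuming its ergodicity and higher moments, and leave matrix-valued adaptation for future work. \citet{Holden2009} let an independence proposal depend on earlier points other than the current one. Closest to our construction, \citet{ZhangSutton2011} and \citet{Simsekli2016} start each move from a delayed position and build a quasi-Newton preconditioner from the other stored positions. Their preconditioner must not depend on the point that is being moved.

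We delay the momentum instead of the position. The sampler has one position and a queue of $K$ momenta, which it uses in turn. Before a momentum is used again, it is partially refreshed by a matrix that may depend in any way on the current position and on the $K-1$ steps taken while that momentum was waiting. We prove that every such rule gives a consistent sampler, with one error bound for all rules and all $K$. We know of no earlier theorem of this kind. Compared with the theorems stated by \citet{KSL2020}, ours covers arbitrary rules in place of two, covers measurable test functions, and drops their assumptions on the Poisson equation and on the moments of the chain. It concerns a modified algorithm, and we prove that a modification is necessary.

\section{A Brief Review of SGLD with Adaptive Drifts}\label{sec:review}

Let $\pi_*\propto e^{-U}$ be the posterior on $\mathbb{R}^d$, and let $\nabla\tilde U(\theta,\omega)$ be an unbiased estimate of $\nabla U(\theta)$ computed from a mini-batch $\omega$. For a test function $\phi$, put
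\[
\hat\phi_L=\frac1L\sum_{k=1}^L\phi(\theta_k),\qquad \bar\phi=\int\phi\,d\pi_* .
\]
\citet{KSL2020} study recursions of the form
\begin{equation}\label{eq:ksl}
\theta_{k+1}=\theta_k-\epsilon(g_k+aA_k)+\sqrt{2\epsilon\tau}\,e_k,\qquad e_k\sim N(0,I_d),
\end{equation}
where $g_k=\nabla\tilde U(\theta_k,\omega_k)$, $\tau$ is the temperature, and the bias term $A_k$ is computed from the past. With $m_0=V_0=0$ and
\begin{equation}\label{eq:mv}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_{k-1},\qquad V_k=\beta_2V_{k-1}+(1-\beta_2)\,g_{k-1}\odot g_{k-1},
\end{equation}
MSGLD takes $A_k=m_k$ and ASGLD takes $A_k=m_k\oslash\sqrt{V_k+\lambda}$, where $\lambda>0$. The operations $\odot$, $\oslash$ and $\sqrt{\cdot}$ act coordinatewise. Their Theorems 3.1 and 3.2 assert that $\hat\phi_L\to\bar\phi$ in probability for smooth $\phi$ and small fixed $\epsilon$. The supporting lemma asserts a mean square error of order $1/(L\epsilon)+\epsilon^2$.

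There are two obstacles. First, that lemma treats the drift errors as if they were martingale differences, and the terms $aA_k$ are not. Proposition~\ref{prop:counter} shows that the resulting bias does not vanish with $\epsilon$. Second, no choice of $A_k$ gives exact convergence for general targets at a fixed learning rate. Indeed, (\ref{eq:ksl}) implies $|Ee^{i\langle t,\theta_k\rangle}|\le e^{-\epsilon\tau\|t\|^2}$ for $k\ge1$. Convergence of the averages of sines and cosines would pass this bound to the characteristic function of $\pi_*$, which would force $U$ to be analytic. A correct general theorem must therefore change the algorithm, and either decrease the learning rate or allow an error that vanishes with it.

\section{Stochastic Gradient Langevin Dynamics with Queued Momenta}\label{sec:main}

Algorithm~\ref{alg:q} defines queued SGLD (QSGLD). There, the mini-batches $\omega_k$ are independent and identically distributed, the vectors $e_k,e_k'$ are independent $N(0,I_d)$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

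\begin{algorithm}[htbp]
\caption{QSGLD}\label{alg:q}
\begin{algorithmic}
\STATE {\bfseries Input:} queue length $K\ge1$, constants $w,\rho\in(0,1)$, radius $r>0$, and deterministic learning rates $\epsilon_k>0$. Put $h_k=\sqrt{2w\epsilon_k}$.
\STATE {\bfseries Initialization:} draw $\theta_0$ from a nondegenerate Gaussian distribution.
\FOR{$k=0,1,2,\dots$}
\STATE Choose a $d\times d$ matrix $R_k$ as a measurable function of $(\theta_j)_{j\le k}$ and $(\omega_j,p_j)_{j<k}$, with $\|R_k\|\le\rho$, and with $R_k=0$ if $k<K$ or $\|\theta_k\|>r$.
\STATE $p_k=R_k(p_{k-K}-h_{k-K}\,g_{k-K})+(I-R_kR_k^T)^{1/2}e_k'$ \quad (so $p_k=e_k'$ for $k<K$).
\STATE Draw $\omega_k$, and let $g_k$ be the projection of $\nabla\tilde U(\theta_k,\omega_k)$ onto the centered ball of radius $\epsilon_k^{-1/2}+\epsilon_k^{-1/4}\|\theta_k\|$.
\STATE $\theta_{k+1}=\theta_k-\epsilon_kg_k+h_kp_k+\sqrt{2(1-w)\epsilon_k}\,e_k$.
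\ENDFOR
\end{algorithmic}
\end{algorithm}

The update has the form (\ref{eq:ksl}) with $\tau=1-w$ and the randomized bias term $aA_k=-h_kp_k/\epsilon_k$, which supplies the rest of the noise. If $R_k\equiv0$, it is SGLD with clipped gradients. For $K=1$ and constant $R_k$, it combines a Langevin step with the partial momentum refreshment of \citet{Horowitz1991}, much as in \citet{LZT2022}. The clipping and the radius $r$ are safeguards. The first lets us work with only two moments of the gradient noise. The second keeps the chain stable, as in \citet{Craiu2015}; it restricts where adaptation takes place and does not restrict the samples.

For $k\ge K$, define the \emph{window}
\[
\mW_k=\big(\theta_{k-K+1},\dots,\theta_k;\ (\omega_j,p_j)_{k-K<j<k}\big).
\]
It determines $g_{k-K+1},\dots,g_{k-1}$ and anything else computed from the same points and mini-batches. The dependence of the rule on older information is measured by
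\[
\Delta_k=\big(E\|R_k-E(R_k\mid\mW_k)\|^4\big)^{1/4}\quad(k\ge K),\qquad \Delta_k=0\quad(k<K).
\]
We call the rule a \emph{window rule} if each $R_k$, $k\ge K$, is a function of $\mW_k$. Then $\Delta_k\equiv0$. A rule that looks back a bounded number of steps is a window rule once $K$ exceeds that number.

\begin{theorem}[Ergodicity of QSGLD]\label{thm:main}
Assume smoothness, dissipativity and finite noise variance, that is, conditions (A.2)--(A.4) of the Appendix. There are $\epsilon_*>0$ and $C<\infty$, depending only on $U$, the constants in these conditions, $w,\rho,r$ and the law of $\theta_0$, with the following properties.
\begin{itemize}
\item[(i)] For every $K$, every rule, all learning rates $\epsilon_k\le\epsilon_*$, every $L\ge1$ and every bounded measurable $\phi$,
\begin{equation}\label{eq:main}
E(\hat\phi_L-\bar\phi)^2\le \frac{C\|\phi\|_\infty^2}{L^2}\Big(\sum_{k<L}\frac1{\epsilon_k}\Big)\Big(1+\sum_{k<L}(\epsilon_k^2+\Delta_k^2)\Big).
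\end{equation}
In particular, for a window rule and a constant learning rate $\epsilon$,
\begin{equation}\label{eq:const}
E(\hat\phi_L-\bar\phi)^2\le C\|\phi\|_\infty^2\Big(\frac1{L\epsilon}+\epsilon\Big).
\end{equation}
\item[(ii)] For a window rule and $\epsilon_k=\epsilon_0(k+1)^{-\alpha}$, with $\epsilon_0\le\epsilon_*$ and $0<\alpha<1$, we have $\hat\phi_L\to\bar\phi$ in probability for every measurable $\phi$ of polynomial growth. If $\alpha>1/2$ and $\phi$ is bounded, the convergence is almost sure.
\end{itemize}
\end{theorem}

All proofs are in the Appendix. The rule may be discontinuous, may change with $k$, and may be chosen by an adversary who knows $U$ and $\phi$. Since $C$ does not depend on $K$, its memory may be much longer than the mixing time. The radius $r$ is used only to bound moments. If one assumes $\sup_kE\|\theta_k\|^6<\infty$, in the manner of \citet{KSL2020}, then (\ref{eq:main}) holds with $r=\infty$ and a constant depending on this supremum.

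The next theorem describes what the adaptation achieves. It uses the additional smoothness condition (S) of the Appendix, under which $R_k=\mathcal R(\theta_k,g_{k-1},\dots,g_{k-K+1})$ for a fixed function $\mathcal R$. Call a function \emph{regular} if it is $C^\infty$ and it and each of its derivatives have polynomial growth. Define
\begin{gather*}
\bar R(\theta)=E\,\mathcal R\big(\theta,\nabla\tilde U(\theta,\omega_1),\dots,\nabla\tilde U(\theta,\omega_{K-1})\big),\\
G=I+2w\bar R(I-\bar R)^{-1},\qquad \mL_Gf=e^{U}\nabla\cdot\big(e^{-U}G^T\nabla f\big).
\end{gather*}

\begin{theorem}[Accuracy and efficiency for smooth rules]\label{thm:smooth}
Assume (A.2)--(A.4) and (S), and let $\phi$ be regular. Then $\mL_Gf=\phi-\bar\phi$ has a regular solution $f$. For all sufficiently small constant learning rates $\epsilon$ and all $L\ge1/\epsilon$,
\[
E(\hat\phi_L-\bar\phi)^2\le C'\Big(\frac1{L\epsilon}+\epsilon^2\Big),
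\]
where $C'$ does not depend on $L$ or $\epsilon$, but may depend on $K$, $\mathcal R$ and $\phi$. If $L\epsilon\to\infty$ and $L\epsilon^3\to0$, then
\[
L\epsilon\,E(\hat\phi_L-\bar\phi)^2\to\sigma_G^2:=2\int\nabla f^TG\nabla f\,d\pi_* .
\]
If $G+G^T\succeq2I$ everywhere, then $\sigma_G^2\le\sigma_I^2$, the corresponding limit for SGLD. The inequality is strict if, in addition, $G+G^T\succ2I$ on an open set on which $\phi$ is not constant.
\end{theorem}

The diffusion generated by $\mL_G$ has drift $-G\nabla U+\Gamma$, where $\Gamma_i=\sum_j\partial_jG_{ij}$. It belongs to the family of \citet{Ma2015}, with diffusion and curl matrices equal to the symmetric and antisymmetric parts of $G$.

\subsection{Momentum QSGLD}

Fix a smooth $\chi:\mathbb{R}^d\to[0,1]$ that equals $1$ for $\|\theta\|\le r/2$ and $0$ for $\|\theta\|\ge r$. Given $0<\beta_1<1$ and $0<a<2\beta_1/(1-\beta_1)$, take
\[
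K=1,\qquad R_k=\beta_1\chi(\theta_k)I,\qquad w=\frac{a(1-\beta_1)}{2\beta_1}.
\]
For $\beta_1=0.9$ this allows every $a<18$. At a constant learning rate, wherever $\chi=1$, the bias term satisfies
\[
A_k=\beta_1A_{k-1}+(1-\beta_1)g_{k-1}+\text{centered Gaussian noise}.
\]
Apart from the safeguards, this is MSGLD with the same drift and a different injection of noise. Here $G=(1+a)I$ wherever $\chi=1$.

\subsection{Adam QSGLD}

Take $K\ge2$, any $a>0$ and $w\in(0,1)$, and
\[
R_k=\chi(\theta_k)\,\mathrm{diag}\Big(\frac{a}{a+2w\sqrt{V_k+\lambda}}\Big),\qquad \rho=\frac{a}{a+2w\sqrt\lambda}.
\]
At a constant learning rate, wherever $\chi=1$,
\[
A_k=R_kA_{k-K}+(I-R_k)\big(g_{k-K}\oslash\sqrt{V_k+\lambda}\big)+\text{centered Gaussian noise}.
\]
Thus the bias term is a moving average of normalized gradients.

If $V_k$ is the weighted mean of $g_{k-j}\odot g_{k-j}$ over $1\le j<K$, with weights proportional to $\beta_2^j$, this is a regular window rule. With exact gradients and $\chi=1$, it gives
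\[
G=I+a\,\mathrm{diag}(\nabla U\odot\nabla U+\lambda)^{-1/2},
\]
so $-G\nabla U$ is the small-step drift of ASGLD. For this rule and for the momentum rule, $G$ is diagonal, $G\succeq I$, and $G\succ I$ wherever $\chi>0$, whether or not the gradients are noisy. The variance comparison in Theorem~\ref{thm:smooth} therefore applies to both. It compares the algorithms at equal learning rates.

One may also keep the untruncated $V_k$ of (\ref{eq:mv}). Deleting its terms outside the window changes it by $\beta_2^{K-1}V_{k-K+1}$. The matrix $R_k$ is a bounded Lipschitz function of $V_k$, and $\sup_kE\|V_k\|<\infty$ by (\ref{eq:clip}) and Lemma~\ref{lem:moments}. Hence $\Delta_k^4=O(\beta_2^{K-1})$, and (\ref{eq:const}) remains valid, with a constant depending also on $a$ and $\lambda$, once $K\ge1+4\log(1/\epsilon)/(1-\beta_2)$.

\subsection{Other Adaptive Algorithms}

Theorem~\ref{thm:main} needs no new argument for windowed versions of AdaMax or Adadelta, for quasi-Newton matrices, or for momentum restarts. Any optimizer that proposes a unit direction $n_k$ from the window can be used through $R_k=\rho\chi(\theta_k)n_kn_k^T$. The reason is a principle that applies beyond Langevin algorithms.

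Let $\pi$ and $\gamma$ be probability measures on standard Borel spaces, and put $\mu=\pi\otimes\gamma$. Let $P_k$ be a Markov kernel that takes $(\theta,p)$ to $(\theta',u,\omega)$, where $\omega$ is arbitrary side information in a standard Borel space. Suppose that the transition $(\theta,p)\mapsto(\theta',u)$ preserves $\mu$, and let $\Lambda_k\le1$ be its operator norm on the mean-zero functions in $L^2(\mu)$. A \emph{queued chain} starts from $\theta_0\sim\pi$ and repeats two steps.
\begin{enumerate}
\item If $k<K$, draw $p_k\sim\gamma$ independently of the past. If $k\ge K$, draw $p_k\sim Q_k(\mW_k;u_{k-K},\cdot)$. Here $Q_k$ is any measurable family of Markov kernels that preserves $\gamma$ for each fixed value of $\mW_k$.
\item Draw $(\theta_{k+1},u_k,\omega_k)\sim P_k(\theta_k,p_k;\cdot)$.
\end{enumerate}
The \emph{reference chain} is the non-adaptive chain in which every $p_k$ is drawn from $\gamma$ independently of the past.

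\begin{theorem}[Exact stationarity and concentration]\label{thm:exact}
In a queued chain, any $K$ consecutive steps have the same joint law as in the reference chain. In particular, $(\theta_k,p_k)\sim\mu$ for every $k$. If $\Lambda_k<1$ for $k<L$, and $\psi$ is bounded and measurable with $\int\psi\,d\pi=0$, then
\begin{equation}\label{eq:hoeff}
E\exp\Big(\sum_{k=1}^L\psi(\theta_k)\Big)\le\exp\Big(2\|\psi\|_\infty^2\sum_{k<L}\frac1{1-\Lambda_k^2}\Big).
\end{equation}
\end{theorem}

For example, let $P_k$ be one fixed Metropolis-adjusted move with $\Lambda_k<1$. By (\ref{eq:hoeff}) and the Borel--Cantelli lemma, averages of bounded functions converge almost surely at a fixed step size, under every choice of the kernels $Q_k$. The first assertion of the theorem resembles the output theorem of \citet{Burke1956}: a momentum that has left the system is independent of the state it leaves behind. For Markov chains, inequalities like (\ref{eq:hoeff}) are due to \citet{LeonPerron2004} and \citet{FJS2021}; see also \citet{Kachaiev2026}.

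\section{Illustrative Examples}

\subsection{A Gaussian distribution}

The first example shows that Theorems 3.1 and 3.2 of \citet{KSL2020} do not hold for the original algorithms. For ASGLD, it confirms the formal calculation of \citet{RN2024}.

\begin{proposition}\label{prop:counter}
Let $d=1$, $U(\theta)=\theta^2/2$ and $\tau=1$, with exact gradients and a Gaussian or deterministic $\theta_0$. Let $a>0$ and $\beta_1,\beta_2\in(0,1)$, with $\beta_1^2<\beta_2$. For each of MSGLD and ASGLD, there is a bounded regular $\phi$ such that $\bar\phi>0$ and $\limsup_{L\to\infty}|E\hat\phi_L|=O(\sqrt\epsilon)$. Hence, for all sufficiently small $\epsilon$, $\hat\phi_L$ does not converge to $\bar\phi$ in probability.
\end{proposition}

\subsection{A rule that remembers one step too many}

The second example explains the length of the window. Keep the same target, take $K=1$, and leave out the two safeguards so that the means obey a linear recursion. Let $g_k=\theta_k+\xi_k$, where the $\xi_k$ are independent uniform signs, and let $R_{k+1}=\rho\,1\{\xi_k=1\}$. This rule sees the step at which its momentum was last used. With $h=\sqrt{2w\epsilon}$,
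\[
E\theta_{k+1}=(1-\epsilon)E\theta_k+hEp_k,\qquad Ep_{k+1}=\tfrac\rho2\,(Ep_k-hE\theta_k-h).
\]
Put $c=2w\rho/(2-\rho)$. The eigenvalues of the recursion are $\rho/2+O(\epsilon)$ and $1-(1+c)\epsilon+O(\epsilon^2)$. For small $\epsilon$ it converges to its fixed point, so $E\theta_k\to-c/(1+c)$. This bias does not depend on $\epsilon$.

\section{Conclusion}

A queue of $K$ momenta lets the drift of SGLD respond to the last $K-1$ steps through an arbitrary measurable rule, while keeping the posterior as the target. The error bound is uniform over the rule and over $K$. For smooth rules and models it improves to the order that \citet{KSL2020} stated for their algorithms. The price is the storage of $K$ vectors. We have not optimized the constants, which deteriorate as $\rho$ or $w$ approaches $1$, and we do not claim that the rate $L^{-1/2}$ obtained from (\ref{eq:const}) is optimal. The performance of the method on deep networks remains to be tested.

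\appendix
\section*{Appendix}

\section{Proofs}

We keep the labels of \citet{KSL2020} for the following conditions. Their condition (A.1), which concerns the Poisson equation and the moments of the chain, is not needed. The mini-batches take values in a standard Borel space, and $\nabla\tilde U$ is jointly measurable.

\begin{itemize}
\item[(A.2)] (Smoothness) $\nabla U$ is Lipschitz with constant $M$.
\item[(A.3)] (Dissipativity) $\langle\nabla U(\theta),\theta\rangle\ge m\|\theta\|^2-b$ for all $\theta$, where $m>0$ and $b\ge0$.
\item[(A.4)] (Gradient noise) For all $\theta$, $E\nabla\tilde U(\theta,\omega)=\nabla U(\theta)$ and $E\|\nabla\tilde U(\theta,\omega)-\nabla U(\theta)\|^2\le M^2\|\theta\|^2+B^2$.
\end{itemize}
The next condition is used only in Theorem~\ref{thm:smooth}. For a function that also depends on mini-batches, regularity refers to $\theta$, and the polynomial bounds must be uniform in the mini-batches.
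\begin{itemize}
\item[(S)] $\nabla\tilde U$ is regular, and $\sup_{\theta,\omega}\|\nabla\tilde U(\theta,\omega)\|/(1+\|\theta\|)<\infty$. For $k\ge K$, $R_k=\mathcal R(\theta_k,g_{k-1},\dots,g_{k-K+1})$. The function $\mathcal R$ is regular in all its arguments, does not depend on $k$ or $\epsilon$, has norm at most $\rho$, and vanishes when its first argument has norm greater than $r$.
\end{itemize}

Write $\mV=\mV(\theta)=1+\|\theta\|^2$ and $\|X\|_q=(E\|X\|^q)^{1/q}$. Until the end of Section~\ref{sec:pfmain}, constants may change from line to line but never depend on $K$, the rule, $L$ or the learning rates.

Projection onto a centered ball of radius $T$ moves a point $x$ by at most $\|x\|^2/T$. Hence, for $\epsilon\le1$, the clipped gradient $g$ at a fixed $\theta$ satisfies
\begin{equation}\label{eq:clip}
\begin{gathered}
E\|g\|^2\le C\mV,\qquad \sqrt\epsilon\,\|g\|\le1+\epsilon^{1/4}\|\theta\|,\\
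\|Eg-\nabla U(\theta)\|\le C\min\{\epsilon^{1/2}\mV,\ \epsilon^{1/4}\mV^{1/2}\}.
\end{gathered}
\end{equation}

\begin{lemma}[Uniform moment bounds]\label{lem:moments}
Assume (A.2)--(A.4), and let $q\ge4$. There are $\bar\epsilon_q>0$ and $C_q$ such that
\[
\sup_kE\big(\|\theta_k\|^q+\|p_k\|^q\big)\le C_q
\]
whenever $\sup_k\epsilon_k\le\bar\epsilon_q$. The left side is also finite whenever $\epsilon_k\le1$ and $\epsilon_k\to0$.
\end{lemma}

\begin{proof}
Let $\Psi(\theta)=(\|\theta\|-r)_+^q$ and $y_k=E\Psi(\theta_k)$. Each $y_k$ is finite by (\ref{eq:clip}). For $k\ge K$, the same display gives
\[
\|p_k\|_q\le\rho\|p_{k-K}\|_q+C(1+\|\theta_{k-K}\|_q).
\]
Summing a geometric series, we obtain
\begin{equation}\label{eq:pmom}
E\|p_k\|^q\le C\big(1+\max_{j\le k}y_j\big).
\end{equation}

Write $\epsilon=\epsilon_k$ and $D=\theta_{k+1}-\theta_k$, and condition on the history before $p_k$ is drawn. If $\|\theta_k\|>r$, then $R_k=0$, so $D$ is $-\epsilon g_k$ plus an independent $N(0,2\epsilon I)$ vector. By (\ref{eq:clip}),
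\[
E\|D\|^2\le C(\epsilon+\epsilon^2\mV),\qquad E\|D\|^q\le C\epsilon^2\mV^{q/2}.
\]
Also $\|\nabla^2\Psi\|\le C\mV^{q/2-1}$, and (A.3) gives $\langle\nabla\Psi,\nabla U\rangle\ge qm\Psi-C\mV^{q/2-1}$. Taylor's formula and the last bound in (\ref{eq:clip}) yield, for small $\epsilon$,
\[
E\Psi(\theta_k+D)\le(1-qm\epsilon)\Psi+C\epsilon^{5/4}\mV^{q/2}+C\epsilon\mV^{q/2-1}\le(1-2m\epsilon)\Psi+C\epsilon,
\]
with the functions on the right evaluated at $\theta_k$. If instead $\|\theta_k\|\le r$, then $\Psi(\theta_k)=0$ and
\[
\Psi(\theta_{k+1})\le\|D\|^q\le C\epsilon^2(1+\|p_k\|^q+\|e_k\|^q).
\]
Combining the two cases with (\ref{eq:pmom}),
\[
y_{k+1}\le(1-2m\epsilon_k)y_k+C\epsilon_k+C\epsilon_k^2\max_{j\le k}y_j .
\]
When $C\epsilon_k\le m$ and $2m\epsilon_k\le1$, it follows that $y_{k+1}\le\max\{C/m,y_0,\dots,y_k\}$. Induction from $k=0$ proves the first assertion, and induction from a sufficiently large $k$ proves the second.
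\end{proof}

We next compare one step of the algorithm with a step that preserves $\pi_*\otimes N(0,I_d)$ exactly. Fix $\epsilon$, and put $h=\sqrt{2w\epsilon}$ and $\epsilon'=(1-w)\epsilon$. Let $e,e''$ be independent $N(0,I_d)$ vectors. The \emph{actual step} takes $(\theta,p)$ to
\begin{equation}\label{eq:actual}
\theta'=\theta+hp-\epsilon g+\sqrt{2\epsilon'}\,e,\qquad u=\sqrt\rho\,(p-hg)+\sqrt{1-\rho}\,e''.
\end{equation}
The \emph{ideal step} first solves $\dot x_t=y_t$, $\dot y_t=-\nabla U(x_t)$ from $(\theta,p)$ for time $h$, reaching a point $(x,y)$. It obtains $\theta'$ by running $dX=-\nabla U(X)\,dt+\sqrt2\,d\mathsf B$ from $x$ for time $\epsilon'$, where $\mathsf B$ is a Brownian motion. Independently, it sets $u=\sqrt\rho\,y+\sqrt{1-\rho}\,e''$.

The next proof uses the fact that Gaussian noise masks a centered gradient error to second order. \citet{DNR2023} exploited this fact for SGLD.

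\begin{lemma}[One-step relative entropy]\label{lem:kl}
Assume (A.2) and (A.4). For sufficiently small $\epsilon$ and all $(\theta,p)$, the relative entropy of the actual law of $(\theta',u)$ with respect to the ideal law is at most $C\epsilon^2(\|p\|^2+\mV(\theta)^3)$.
\end{lemma}

\begin{proof}
Put $N=\|p\|+\mV^{1/2}$. The integral form of the Hamiltonian equations and (A.2) give $\sup_{t\le h}\|x_t-\theta\|\le C\sqrt\epsilon N$ when $Mh^2\le1$. Substituting this back into the equations,
\[
\|x-\theta-hp+w\epsilon\nabla U(\theta)\|\le C\epsilon^{3/2}N,\qquad \|y-p+h\nabla U(\theta)\|\le C\epsilon N.
\]
Define the random vector $\zeta=(\zeta^1,\zeta^2)\in\mathbb{R}^{2d}$ by
\[
\zeta^1=\frac{\theta+hp-\epsilon g-x+\epsilon'\nabla U(x)}{\sqrt{2\epsilon'}},\qquad
\zeta^2=\sqrt{\frac\rho{1-\rho}}\,(p-hg-y),
\]
and write $\bar\zeta=E\zeta$ and $\tilde\zeta=\zeta-\bar\zeta$. The preceding estimates and (\ref{eq:clip}) imply
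\begin{equation}\label{eq:zeta}
\|\bar\zeta\|\le C\epsilon(\|p\|+\mV),\qquad E\|\tilde\zeta\|^2\le C\epsilon\mV,\qquad \|\tilde\zeta\|\le C(1+\epsilon^{1/4}\|\theta\|).
\end{equation}

For a path $Y=(Y^1,Y^2):[0,1]\to\mathbb{R}^{2d}$, set
\[
X_t=x-t\epsilon'\nabla U(x)+\sqrt{2\epsilon'}\,Y^1_t,\qquad c_t=-\sqrt{\epsilon'/2}\,\big(\nabla U(X_t)-\nabla U(x)\big).
\]
Let $\mathsf W$ be the law of a standard Brownian motion $\mathsf B$ in $\mathbb{R}^{2d}$, independent of $\zeta$. Let $\mathsf A$ be the law of $Y_t=\mathsf B_t+t\zeta$, and let $\mathsf I$ be the law of the solution of $dY=(c_t,0)\,dt+d\mathsf B$, $Y_0=0$. The pair $(X_1,\sqrt\rho\,y+\sqrt{1-\rho}\,Y_1^2)$ has the actual law under $\mathsf A$ and the ideal law under $\mathsf I$. By data processing, it suffices to bound $\KL(\mathsf A\|\mathsf I)$. The drift $c_t$ is Lipschitz in $Y_t$, so Girsanov's theorem gives
\begin{equation}\label{eq:girs}
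\KL(\mathsf A\|\mathsf I)=\KL(\mathsf A\|\mathsf W)+\int_0^1E\Big(\tfrac12\|c_t\|^2-\langle\zeta^1,c_t\rangle\Big)dt,
\end{equation}
where $c_t$ is evaluated along $Y_t=\mathsf B_t+t\zeta$.

By (A.2) and (\ref{eq:zeta}), $E\|c_t\|^2\le C\epsilon^2(\|p\|^2+\mV^2)$. Replacing $\zeta^1$ by $\bar\zeta^1$ in $c_t$ makes it independent of $\tilde\zeta$ and changes it by at most $M\epsilon'\|\tilde\zeta\|$. Therefore
\[
|E\langle\zeta^1,c_t\rangle|\le\|\bar\zeta\|\,E\|c_t\|+M\epsilon'E\|\tilde\zeta\|^2\le C\epsilon^2(\|p\|^2+\mV^2).
\]

It remains to bound the first term of (\ref{eq:girs}). If $\tilde{\mathsf A}$ is the law of $\mathsf B_t+t\tilde\zeta$, then
\[
\KL(\mathsf A\|\mathsf W)=\tfrac12\|\bar\zeta\|^2+\KL(\tilde{\mathsf A}\|\mathsf W).
\]
The density $d\tilde{\mathsf A}/d\mathsf W$ is the average of $\exp(\langle\tilde\zeta,Y_1\rangle-\|\tilde\zeta\|^2/2)$ over $\tilde\zeta$. Its second moment under $\mathsf W$ is $Ee^{\langle\tilde\zeta,\tilde\zeta'\rangle}$, where $\tilde\zeta'$ is an independent copy of $\tilde\zeta$. If $\|\theta\|\le\epsilon^{-1/4}$, then $\tilde\zeta$ is centered and bounded by a constant, so
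\[
\KL(\tilde{\mathsf A}\|\mathsf W)\le Ee^{\langle\tilde\zeta,\tilde\zeta'\rangle}-1\le CE\langle\tilde\zeta,\tilde\zeta'\rangle^2\le C\epsilon^2\mV^2.
\]
Otherwise $\epsilon\mV^2>1$, and convexity gives $\KL(\tilde{\mathsf A}\|\mathsf W)\le\frac12E\|\tilde\zeta\|^2\le C\epsilon^2\mV^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

The argument is a multiplicative form of the forward--backward martingale decomposition of \citet{LyonsZheng1988}.

\begin{proof}
Write $z_k=(\theta_k,p_k)$ and $z_k'=(\theta_{k+1},u_k)$, and let $S_k=(p_k,\theta_{k+1},u_k,\omega_k)$ be the record of step $k$. Define
\[
Z_k=(\theta_k,S_k,\dots,S_{k+K-1}),\qquad Z_k^\circ=(\theta_{k+1},S_{k+1},\dots,S_{k+K-1}).
\]
Let $\nu_k$ and $\nu_k^\circ$ be their laws in the reference chain. Note that $Z_k^\circ$ determines $\mW_{k+K}$.

\emph{Step 1: a backward inequality.} Let $F_k=F_k(z_k,z_k')\ge0$ be functions such that, in the reference chain,
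\begin{equation}\label{eq:back}
E(F_k\mid z_k')\le1 .
\end{equation}
For the queued chain, define the measures $\eta_k(\cdot)=E\big[1\{Z_k\in\cdot\}\prod_{j<k}F_j\big]$. We claim that $\eta_k\le\nu_k$ for all $k$.

By construction, $\eta_0=\nu_0$. Suppose that $\eta_k\le\nu_k$. In the reference chain $z_k'\sim\mu$, and the conditional law of $Z_k^\circ$ given $(z_k,z_k')$ depends only on $\theta_{k+1}$. Hence, for every measurable $H\ge0$, (\ref{eq:back}) gives
\[
\int F_k\,H(u_k,Z_k^\circ)\,d\eta_k\le\int F_k\,H(u_k,Z_k^\circ)\,d\nu_k\le\int H\,d(\gamma\otimes\nu_k^\circ).
\]
Thus the law of $(u_k,Z_k^\circ)$ in the queued chain, weighted by $\prod_{j\le k}F_j$, is at most $\gamma\otimes\nu_k^\circ$. This weight is determined before $p_{k+K}$ is drawn. The draw applies to $u_k$ a kernel that preserves $\gamma$ for each value of $Z_k^\circ$. So the weighted law of $(p_{k+K},Z_k^\circ)$ is also at most $\gamma\otimes\nu_k^\circ$. Applying $P_{k+K}$ gives $\eta_{k+1}\le\nu_{k+1}$, which proves the claim.

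With $F_k\equiv1$, both $\eta_k$ and $\nu_k$ are probability measures, so they are equal. This is the first assertion of the theorem. In general, comparing total masses shows that (\ref{eq:back}) implies
\begin{equation}\label{eq:backprod}
E\prod_{k<L}F_k\le1\quad\text{in the queued chain.}
\end{equation}

\emph{Step 2: an operator bound.} Fix $k$, let $P$ be the Markov operator of $z_k\mapsto z_k'$ on $L^2(\mu)$, and put
\[
Tv=P(e^\psi v),\qquad \delta=1-\Lambda_k^2,\qquad c=2\|\psi\|_\infty/\delta,\qquad \kappa_k=e^{\delta c^2/2}.
\]
We show that $\|T\|\le\kappa_k$. The function $N=\kappa_k^2e^{-2\psi}-\Lambda_k^2$ satisfies $N\ge\delta(1+c^2-2\psi/\delta)>0$. Since $2\psi/\delta$ is centered and takes values in $[-c,c]$, convexity gives
\[
\delta\,\mu(1/N)\le\frac12\Big(\frac1{1+c^2-c}+\frac1{1+c^2+c}\Big)=\frac{1+c^2}{1+c^2+c^4}\le1.
\]
By the Cauchy--Schwarz inequality, $\delta\,\mu(f)^2\le\mu(Nf^2)$ for $f\in L^2(\mu)$. Taking $f=e^\psi v$,
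\[
\mu\big((Pf)^2\big)\le\Lambda_k^2\,\mu(f^2)+\delta\,\mu(f)^2\le\mu\big((\Lambda_k^2+N)f^2\big)=\kappa_k^2\,\mu(v^2).
\]

\emph{Step 3: factorization.} For $\tilde\kappa_k>\kappa_k$, define
\[
v=\sum_{n\ge0}\tilde\kappa_k^{-2n}(T^*T)^n1,\qquad \tilde v=Tv/\tilde\kappa_k .
\]
Both functions are finite and positive $\mu$-almost everywhere, and $T^*\tilde v\le\tilde\kappa_kv$. Set
\[
F_k^+=\frac{e^{\psi(\theta_{k+1})}v(z_k')}{\tilde\kappa_k\,\tilde v(z_k)},\qquad
F_k^-=\frac{e^{\psi(\theta_{k+1})}\tilde v(z_k)}{\tilde\kappa_k\,v(z_k')}.
\]
These are almost surely well defined, because $z_k$ and $z_k'$ have law $\mu$ by Step 1. Given the whole history through $p_k$, the mean of $F_k^+$ is $1$. Hence $E\prod_{k<L}F_k^+=1$. In the reference chain, the mean of $F_k^-$ given $z_k'$ is $T^*\tilde v/(\tilde\kappa_kv)\le1$. Hence $E\prod_{k<L}F_k^-\le1$ by (\ref{eq:backprod}). Since $(F_k^+F_k^-)^{1/2}=e^{\psi(\theta_{k+1})}/\tilde\kappa_k$, the Cauchy--Schwarz inequality bounds the left side of (\ref{eq:hoeff}) by $\prod_{k<L}\tilde\kappa_k$. Now let $\tilde\kappa_k\downarrow\kappa_k=\exp(2\|\psi\|_\infty^2/(1-\Lambda_k^2))$.
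\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\begin{proof}
Choose $\epsilon_*\le1$ so that Lemma~\ref{lem:kl} and Lemma~\ref{lem:moments} with $q=6$ apply.

\emph{Step 1: an equivalent description of the algorithm.} Generate $(\theta_{k+1},u_k,\omega_k)$ from $(\theta_k,p_k)$ by the actual step (\ref{eq:actual}) with $\epsilon=\epsilon_k$. For $k\ge K$, draw
\begin{equation}\label{eq:refresh}
p_k\sim N\big(\rho^{-1/2}R_ku_{k-K},\ I-\rho^{-1}R_kR_k^T\big).
\end{equation}
The noise $e''$ in $u_{k-K}$ is used only in this draw. Integrating it out gives mean $R_k(p_{k-K}-h_{k-K}g_{k-K})$ and covariance $I-R_kR_k^T$. So $(\theta_k,p_k,\omega_k)_{k\ge0}$ has the same law as in Algorithm~\ref{alg:q}. Let $\bbP$ be the law of the process including the $u_k$.

\emph{Step 2: a queued chain for comparison.} Define a law $\bbQ$ on the same path space by three changes.
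\begin{enumerate}
\item Draw $\theta_0$ from $\pi_*$.
\item In (\ref{eq:refresh}), replace $R_k$ by a version $R_k'$ of $E_{\bbP}(R_k\mid\mW_k)$ that is defined for every window and has norm at most $\rho$.
\item Generate $(\theta_{k+1},u_k)$ by the ideal step. Then draw $\omega_k$ from the conditional law that it has in the actual step, given $(\theta_k,p_k,\theta_{k+1},u_k)$.
\end{enumerate}
The last conditional law is defined everywhere by Bayes' formula, since the actual step has a positive Gaussian density given $\omega_k$.

Let $\gamma=N(0,I_d)$. For a fixed matrix, (\ref{eq:refresh}) preserves $\gamma$, and each part of the ideal step preserves $\pi_*\otimes\gamma$. Thus $\bbQ$ is the law of a queued chain.

The measure $\pi_*$ satisfies a Poincar\'e inequality with some constant $C_P$. Indeed, \citet[Corollary 1.6]{BBCG2008} prove this for densities proportional to $e^{-V}$ when $V$ is smooth and $\langle\nabla V(\theta),\theta\rangle\ge c\|\theta\|$ for some $c>0$ and all large $\|\theta\|$. By (A.2), a Gaussian mollification of $U$ differs from $U$ by a bounded amount, in value and in gradient. It satisfies this criterion by (A.3), and bounded perturbations of the energy preserve the Poincar\'e inequality. The Hamiltonian flow acts isometrically on $L^2(\pi_*\otimes\gamma)$, and the rest of the ideal step is a product kernel. Therefore
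\[
\Lambda_k\le\max\{e^{-(1-w)\epsilon_k/C_P},\sqrt\rho\},\qquad\text{so}\qquad (1-\Lambda_k^2)^{-1}\le C/\epsilon_k .
\]
Put $X=\hat\phi_L-\bar\phi$. Theorem~\ref{thm:exact} with $\psi=t(\phi-\bar\phi)/L$ gives
\begin{equation}\label{eq:subg}
E_{\bbQ}e^{tX}\le e^{t^2s_L^2/2}\quad(t\in\mathbb{R}),\qquad s_L^2=\frac{C\|\phi\|_\infty^2}{L^2}\sum_{k<L}\frac1{\epsilon_k}.
\end{equation}

\emph{Step 3: change of measure.} Let $\bbP_L$ and $\bbQ_L$ be the laws of the first $L$ steps. The chain rule splits $\KL(\bbP_L\|\bbQ_L)$ into three kinds of terms, each averaged under $\bbP$.

The initial term is finite, because $\theta_0$ is nondegenerate Gaussian and $U$ grows at most quadratically. For the draw of $p_k$, both covariance matrices lie between $(1-\rho)I$ and $I$. The formula for Gaussian relative entropy bounds this term by
\[
CE_{\bbP}\big[\|R_k-R_k'\|^2(1+\|u_{k-K}\|^2)\big]\le C\Delta_k^2,
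\]
where we used the Cauchy--Schwarz inequality, (\ref{eq:clip}) and Lemma~\ref{lem:moments}. For the draw of $(\theta_{k+1},u_k,\omega_k)$, the conditional laws of $\omega_k$ agree, so Lemmas~\ref{lem:moments} and~\ref{lem:kl} bound the term by $C\epsilon_k^2$. Hence
\begin{equation}\label{eq:pathkl}
\KL(\bbP_L\|\bbQ_L)\le C\Big(1+\sum_{k<L}(\epsilon_k^2+\Delta_k^2)\Big).
\end{equation}

Averaging (\ref{eq:subg}) over $t\sim N(0,1/(2s_L^2))$ gives $E_{\bbQ}e^{X^2/(4s_L^2)}\le\sqrt2$. The entropy inequality $E_{\bbP}H\le\KL(\bbP_L\|\bbQ_L)+\log E_{\bbQ}e^H$, with $H=X^2/(4s_L^2)$, now yields
\[
E_{\bbP}X^2\le4s_L^2\big(\KL(\bbP_L\|\bbQ_L)+\log\sqrt2\big).
\]
Together with (\ref{eq:pathkl}), this proves (i).

\emph{Step 4: convergence.} Under the assumptions of (ii), the right side of (\ref{eq:main}) is of order $L^{\alpha-1}\sum_{k=1}^Lk^{-2\alpha}$, which tends to zero. This settles the case of bounded $\phi$. For $\phi$ of polynomial growth, truncate its values to $[-n,n]$. Lemma~\ref{lem:moments} shows that the mean absolute change in $\hat\phi_L$ tends to zero as $n\to\infty$, uniformly in $L$. The change in $\bar\phi$ also tends to zero, because (A.3) gives $\pi_*$ moments of all orders.

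If $\alpha>1/2$, then (\ref{eq:pathkl}) is bounded in $L$, so $\bbP\ll\bbQ$ on the space of infinite paths. For bounded $\phi$, (\ref{eq:subg}) gives $\bbQ(|\hat\phi_L-\bar\phi|>t)\le2\exp(-ct^2L^{1-\alpha})$, where $c>0$ depends also on $\phi$ and $\epsilon_0$. By the Borel--Cantelli lemma, $\hat\phi_L\to\bar\phi$ almost surely under $\bbQ$, and hence under $\bbP$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

We combine the Poisson equation method, as in \citet{CDC2015}, with perturbed test functions \citep{PSV1977}. Constants may now depend on $K$, $\mathcal R$ and $\phi$.

\begin{proof}
\emph{Step 1: the Poisson equation.} We have $G=(1-w)I+w(I+\bar R)(I-\bar R)^{-1}$. Writing $x=(I-\bar R)y$,
\[
x^TGx=(1-w)\|x\|^2+w(\|y\|^2-\|\bar Ry\|^2)\ge(1-w)\|x\|^2.
\]
So $\mL_G$ is uniformly elliptic with regular coefficients. It equals $\Delta-\nabla U\cdot\nabla$ outside a ball, and its invariant law is $\pi_*$. We use the following consequence of \citet[Theorem 1]{PV2001}. Suppose that a diffusion has smooth coefficients, a bounded and uniformly elliptic diffusion matrix, and a radial drift that is at most a negative constant outside a ball. Then its Poisson equation has a solution of polynomial growth for every centered right side of polynomial growth. By (A.3) this gives a solution $f$. Interior Schauder estimates on balls of radius $1/(1+\|\theta\|)$, applied to the equation and its successive derivatives, show that $f$ is regular.

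\emph{Step 2: expansion of the transition operator.} By (S), clipping is inactive for small $\epsilon$. Put $s=\sqrt\epsilon$, $a_1=\sqrt{2w}$ and $a_2=\sqrt{2(1-w)}$. In this proof let
\[
Z_k=\big(\theta_k,(p_j,e_j,\omega_j)_{k\le j<k+K}\big).
\]
This is a homogeneous Markov chain. Indeed, $Z_0$ determines $\theta_1,\dots,\theta_K$ through
\[
\theta_{j+1}=\theta_j+s(a_1p_j+a_2e_j)-s^2g_j,
\]
and hence determines $R_K$. Then $p_K\sim N(R_K(p_0-sa_1g_0),I-R_KR_K^T)$, and $(e_K,\omega_K)$ is drawn afresh. These formulas define the transition operator $T_s$ for every $s\in[-1,1]$.

Let $\mC$ be the algebra of polynomials in $(p_j,e_j)_{j<K}$ whose coefficients are regular functions of $\theta$, possibly depending on $(\omega_j)_{j<K}$. Write $O_*(s^n)$ for a function bounded by $|s|^n$ times a fixed polynomial in the norms of $\theta$, $p_j$ and $e_j$. For $F\in\mC$, the chain rule and Taylor's formula give
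\[
T_sF=T_0F+\sum_{j=1}^3s^jT^{(j)}F+O_*(s^4),\qquad T_0F,\ T^{(j)}F\in\mC .
\]
Call $F$ even or odd according to its behavior when all $p_j$ and $e_j$ change sign. This change conjugates $T_s$ to $T_{-s}$. So $T_0$ preserves parity, and $T^{(j)}$ multiplies it by $(-1)^j$. Let $\Pi F(\theta)$ be the average of $F$ over independent standard Gaussian $p_j,e_j$ and independent mini-batches. Then $\Pi T_0=\Pi$, and $\Pi$ vanishes on odd functions.

At $s=0$ the position is frozen. Given $Z_0$ and all mini-batches, any $K$ consecutive momenta are independent, with
\[
p_j\sim N\big(B_j\,p_{j\bmod K},\ I-B_jB_j^T\big),\qquad B_j=R_jR_{j-K}\cdots R_{K+(j\bmod K)}\quad(j\ge K).
\]
Each factor has norm at most $\rho$ and bounded $\theta$-derivatives. So the $i$th derivatives of $B_j$ are $O(j^i\rho^{j/K})$. For $n\ge K$, computing Gaussian moments expresses $T_0^nF-\Pi F$ as an average over mini-batches of a polynomial of bounded degree, each of whose terms contains an entry of some $B_j$ with $j\ge n$. Consequently
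\[
\mS F=\sum_{n\ge0}(T_0^nF-\Pi F)
\]
belongs to $\mC$, has the parity of $F$, and satisfies $(I-T_0)\mS F=F-\Pi F$.

Set $F_0=f$ and, for $n=1,2,3$,
\[
J_n=\sum_{j=1}^nT^{(j)}F_{n-j},\qquad F_n=\mS J_n .
\]
Let $\Phi=\sum_{n=0}^3s^nF_n$. The coefficient of $s^n$ in $(T_s-I)\Phi$ is $\Pi J_n$ for $n=1,2,3$, and the constant term is zero. Since $J_1$ and $J_3$ are odd,
\begin{equation}\label{eq:corr}
(T_s-I)\Phi=s^2\,\Pi J_2+O_*(s^4).
\end{equation}

\emph{Step 3: identification of $\Pi J_2$.} Let $Y=(p_j,e_j,\omega_j)_{1\le j<K}$. Because we have a window rule, $R_K$ is a function of $(s,\theta_1,Y)$. Thus, for $F\in\mC$,
\[
T_sF=\tilde F_s(\theta_1,\ p_0-sa_1g_0,\ Y),
\]
where $\tilde F_s(\theta_1,u,Y)$ is the mean of $F(Z_1)$ when $p_K\sim N(R_Ku,I-R_KR_K^T)$. This kernel preserves the standard Gaussian law. So the $\Pi$-average of $\tilde F_s(\theta,p_0,Y)$ equals $\Pi F(\theta)$ for every $s$, and the $\Pi$-average of $\partial_s\tilde F_s$ is zero. Also, $T_0F=\tilde F_0(\theta,p_0,Y)$ does not involve $(e_0,\omega_0)$. The chain rule and Gaussian integration by parts give
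\begin{align*}
\Pi T^{(1)}F&=\Pi\big[(a_1p_0+a_2e_0)\cdot\nabla_\theta T_0F-a_1g_0\cdot\nabla_{p_0}T_0F\big]\\
&=a_1(\nabla-\nabla U)\cdot\Pi(p_0\,T_0F).
\end{align*}
Now $J_1=(a_1p_0+a_2e_0)\cdot\nabla f$ and $T_0F_1=\sum_{n\ge1}T_0^nJ_1$. In the frozen chain, $R_K,R_{2K},\dots$ depend on disjoint sets of mini-batches. If that chain starts from the law defining $\Pi$, then $E(p_{jK}p_0^T)=\bar R^{\,j}$, and $E(p_np_0^T)=0$ when $K$ does not divide $n$. Therefore
\begin{equation}\label{eq:flux}
a_1\Pi(p_0\,T_0F_1)=2w\sum_{j\ge1}(\bar R^T)^j\nabla f=(G^T-I)\nabla f.
\end{equation}
Finally, $\Pi T^{(2)}f=\Delta f-\nabla U\cdot\nabla f$. Adding the two contributions gives $\Pi J_2=\mL_Gf=\phi-\bar\phi$.

\emph{Step 4: the error.} Take $\epsilon$ small enough that Lemma~\ref{lem:moments} controls the finitely many polynomials that occur. Let $D_k=\Phi(Z_{k+1})-T_s\Phi(Z_k)$, a martingale difference. Summing (\ref{eq:corr}) gives
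\begin{equation}\label{eq:mart}
\Big\|\hat\phi_L-\bar\phi+\frac1{L\epsilon}\sum_{k=1}^LD_k\Big\|_2\le C\Big(\frac1{L\epsilon}+\epsilon\Big).
\end{equation}
Since $Z_k$ determines $f(\theta_{k+1})$,
\[
E(D_k^2\mid Z_k)=\epsilon H(Z_k)+O_*(s^3),\qquad H=T_0(F_1^2)-(T_0F_1)^2\in\mC .
\]
Thus $ED_k^2\le C\epsilon$, and (\ref{eq:mart}) proves the stated error bound.

Using $F_1=J_1+T_0F_1$ and (\ref{eq:flux}),
\[
\Pi H=\Pi(J_1^2)+2\Pi(J_1T_0F_1)=2\nabla f^TG\nabla f.
\]
Moreover, $H-\Pi H=(I-T_s)\mS H+O_*(s)$, so the time average of its expectation is $O(1/L+s)$. The error bound already proved, applied to the regular function $\Pi H$, then gives $L^{-1}\sum_{k=1}^LEH(Z_k)\to\sigma_G^2$ as $\epsilon\to0$ and $L\epsilon\to\infty$. If also $L\epsilon^3\to0$, the right side of (\ref{eq:mart}) is $o((L\epsilon)^{-1/2})$. This proves the stated limit.

\emph{Step 5: comparison with SGLD.} The rule $\mathcal R\equiv0$ gives SGLD and $G=I$. Let $f_I$ be the corresponding solution of the Poisson equation. If $G+G^T\succeq2I$, integration by parts and the Cauchy--Schwarz inequality give
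\[
\sigma_G^2=-2\int f(\phi-\bar\phi)\,d\pi_*=2\int\nabla f\cdot\nabla f_I\,d\pi_*\le\sigma_I\Big(2\int\|\nabla f\|^2d\pi_*\Big)^{1/2}\le\sigma_I\sigma_G .
\]
On an open set where $\phi$ is not constant, $\nabla f$ cannot vanish identically. If $G+G^T\succ2I$ there, then $\sigma_G>0$ and the last inequality is strict.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
We first show that, for each $q\ge1$, $\sup_k(\|\theta_k\|_q+\|A_k\|_q)$ is bounded uniformly in small $\epsilon$. For ASGLD, the Cauchy--Schwarz inequality and $\beta_1^2<\beta_2$ give $|A_k|\le C$, as \citet{KSL2020} observed. The claim follows by solving $\theta_{k+1}=(1-\epsilon)\theta_k-\epsilon aA_k+\sqrt{2\epsilon}\,e_k$. For MSGLD, the variable $x_k=\theta_k-\epsilon am_k/(1-\beta_1)$ satisfies
\[
x_{k+1}=\big(1-(1+a)\epsilon\big)x_k-\frac{a(1+a)}{1-\beta_1}\epsilon^2m_k+\sqrt{2\epsilon}\,e_k .
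\]
Since $\|m_k\|_q\le\max_{j\le k}\|\theta_j\|_q$, solving this recursion gives $\|\theta_k\|_q\le C_q+C\epsilon\max_{j\le k}\|\theta_j\|_q$. The claim follows when $C\epsilon\le1/2$.

Consequently $\|\theta_{k+1}-\theta_k\|_3\le C\sqrt\epsilon$, and $E|\theta_{k-j}-\theta_k|+E|\theta_{k-j}^2-\theta_k^2|\le Cj\sqrt\epsilon$. Summing against the geometric weights in (\ref{eq:mv}),
\[
\limsup_{k\to\infty}\big(E|m_k-\theta_k|+E|V_k-\theta_k^2|\big)\le C\sqrt\epsilon .
\]
Let $\bar A(\theta)=\theta$ for MSGLD and $\bar A(\theta)=\theta/\sqrt{\theta^2+\lambda}$ for ASGLD. In the second case,
\[
|A_k-\bar A(\theta_k)|\le\frac{|m_k-\theta_k|}{\sqrt\lambda}+\frac{|V_k-\theta_k^2|}{2\lambda}.
\]
So in both cases $\limsup_kE|A_k-\bar A(\theta_k)|\le C\sqrt\epsilon$.

Take $f(\theta)=e^{-\theta^2}$ and $\phi=f''-(\theta+a\bar A)f'$. By Taylor's formula,
\[
Ef(\theta_{k+1})-Ef(\theta_k)=\epsilon E\phi(\theta_k)+O\big(\epsilon^{3/2}+\epsilon E|A_k-\bar A(\theta_k)|\big).
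\]
The left side telescopes, so $\limsup_L|E\hat\phi_L|\le C\sqrt\epsilon$. On the other hand, $\int(f''-\theta f')\,d\pi_*=0$, and hence
\[
\bar\phi=2a\int\theta\bar A(\theta)e^{-\theta^2}d\pi_*>0 .
\]
Since $\phi$ is bounded, convergence in probability would imply $E\hat\phi_L\to\bar\phi$. This is impossible for small $\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2008)]{BBCG2008}
Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008), ``A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case,'' \textit{Electronic Communications in Probability}, 13, 60--66.

\bibitem[Burke(1956)]{Burke1956}
Burke, P.~J. (1956), ``The output of a queuing system,'' \textit{Operations Research}, 4, 699--704.

\bibitem[Chen et~al.(2015)]{CDC2015}
Chen, C., Ding, N., and Carin, L. (2015), ``On the convergence of stochastic gradient MCMC algorithms with high-order integrators,'' in \textit{NeurIPS}.

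\bibitem[Craiu et~al.(2015)]{Craiu2015}
Craiu, R.~V., Gray, L., {\L}atuszy\'nski, K., Madras, N., Roberts, G.~O., and Rosenthal, J.~S. (2015), ``Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms,'' \textit{Annals of Applied Probability}, 25, 3592--3623.

\bibitem[Das et~al.(2023)]{DNR2023}
Das, A., Nagaraj, D., and Raj, A. (2023), ``Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms,'' in \textit{COLT}.

\bibitem[Fan et~al.(2021)]{FJS2021}
Fan, J., Jiang, B., and Sun, Q. (2021), ``Hoeffding's inequality for general Markov chains and its applications to statistical learning,'' \textit{Journal of Machine Learning Research}, 22.

\bibitem[Haario et~al.(1999)]{Haario1999}
Haario, H., Saksman, E., and Tamminen, J. (1999), ``Adaptive proposal distribution for random walk Metropolis algorithm,'' \textit{Computational Statistics}, 14, 375--395.

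\bibitem[Hofstadler et~al.(2024)]{Hofstadler2024}
Hofstadler, J., {\L}atuszy\'nski, K., Roberts, G.~O., and Rudolf, D. (2024), ``Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo,'' \textit{arXiv:2402.12122}.

\bibitem[Holden et~al.(2009)]{Holden2009}
Holden, L., Hauge, R., and Holden, M. (2009), ``Adaptive independent Metropolis--Hastings,'' \textit{Annals of Applied Probability}, 19, 395--413.

\bibitem[Horowitz(1991)]{Horowitz1991}
Horowitz, A.~M. (1991), ``A generalized guided Monte Carlo algorithm,'' \textit{Physics Letters B}, 268, 247--252.

\bibitem[Kachaiev(2026)]{Kachaiev2026}
Kachaiev, O. (2026), ``A short operator proof of Hoeffding inequalities for Markov chains,'' \textit{arXiv:2609.23098}.

\bibitem[Kim et~al.(2020)]{KSL2020}
Kim, S., Song, Q., and Liang, F. (2020), ``Stochastic gradient Langevin dynamics algorithms with adaptive drifts,'' \textit{arXiv:2009.09535}.

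\bibitem[Kingma and Ba(2015)]{KingmaBa2015}
Kingma, D.~P. and Ba, J. (2015), ``Adam: a method for stochastic optimization,'' in \textit{ICLR}.

\bibitem[Leimkuhler et~al.(2025)]{LLW2025}
Leimkuhler, B., Lohmann, R., and Whalley, P. (2025), ``A Langevin sampling algorithm inspired by the Adam optimizer,'' \textit{arXiv:2504.18911}.

\bibitem[Leimkuhler and Whalley(2026)]{LW2026}
Leimkuhler, B. and Whalley, P.~A. (2026), ``Accelerated sampling using position-adaptive Langevin dynamics,'' \textit{arXiv:2606.26881}.

\bibitem[Le\'on and Perron(2004)]{LeonPerron2004}
Le\'on, C.~A. and Perron, F. (2004), ``Optimal Hoeffding bounds for discrete reversible Markov chains,'' \textit{Annals of Applied Probability}, 14, 958--970.

\bibitem[Li et~al.(2022)]{LZT2022}
Li, R., Zha, H., and Tao, M. (2022), ``Hessian-free high-resolution Nesterov acceleration for sampling,'' in \textit{ICML}.

\bibitem[Lyons and Zheng(1988)]{LyonsZheng1988}
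Lyons, T.~J. and Zheng, W. (1988), ``A crossing estimate for the canonical process on a Dirichlet space and a tightness result,'' \textit{Ast\'erisque}, 157--158, 249--271.

\bibitem[Ma et~al.(2015)]{Ma2015}
Ma, Y.-A., Chen, T., and Fox, E.~B. (2015), ``A complete recipe for stochastic gradient MCMC,'' in \textit{NeurIPS}.

\bibitem[Papanicolaou et~al.(1977)]{PSV1977}
Papanicolaou, G.~C., Stroock, D., and Varadhan, S.~R.~S. (1977), ``Martingale approach to some limit theorems,'' in \textit{Papers from the Duke Turbulence Conference}, Duke University.

\bibitem[Pardoux and Veretennikov(2001)]{PV2001}
Pardoux, E. and Veretennikov, A.~Yu. (2001), ``On the Poisson equation and diffusion approximation. I,'' \textit{Annals of Probability}, 29, 1061--1085.

\bibitem[Rajpal et~al.(2025)]{Rajpal2025}
Rajpal, R., Leimkuhler, B., and Jiang, Y. (2025), ``Adaptive stepsizing for stochastic gradient Langevin dynamics in Bayesian neural networks,'' \textit{arXiv:2511.11666}.

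\bibitem[Rensmeyer and Niggemann(2024)]{RN2024}
Rensmeyer, T. and Niggemann, O. (2024), ``On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors,'' \textit{arXiv:2403.08609}.

\bibitem[Roberts and Rosenthal(2007)]{RR2007}
Roberts, G.~O. and Rosenthal, J.~S. (2007), ``Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms,'' \textit{Journal of Applied Probability}, 44, 458--475.

\bibitem[{\c S}im{\c s}ekli et~al.(2016)]{Simsekli2016}
{\c S}im{\c s}ekli, U., Badeau, R., Cemgil, A.~T., and Richard, G. (2016), ``Stochastic quasi-Newton Langevin Monte Carlo,'' in \textit{ICML}.

\bibitem[Welling and Teh(2011)]{WellingTeh2011}
Welling, M. and Teh, Y.~W. (2011), ``Bayesian learning via stochastic gradient Langevin dynamics,'' in \textit{ICML}.

\bibitem[Zhang and Sutton(2011)]{ZhangSutton2011}
Zhang, Y. and Sutton, C. (2011), ``Quasi-Newton methods for Markov chain Monte Carlo,'' in \textit{NeurIPS}.

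\end{thebibliography}

\end{document}
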